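\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\bi}{{\bm{i}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mS}{\mathrm{S}}
\newcommand{\ME}{\mathrm{ME}}
\newcommand{\OQS}{\mathrm{OQS}}
\newcommand{\POQS}{\mathrm{POQS}}

\title{An elementary proof of separability for the generalized\\ ordinal quasi-symmetry model in multi-way tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the decomposition of complete symmetry in multi-way contingency tables with ordinal categories.
Okahara and Tahata showed that complete symmetry separates into marginal moment equality and an ordinal quasi-symmetry model based on $f$-divergence, and that the likelihood ratio statistics add up asymptotically.
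We give a short, self-contained proof for tables of any dimension.
Two factorizations of the cell probabilities show that the statistics add up exactly for the Pearsonian divergence.
The inequality $\log x\le x-1$ and the intermediate value theorem then show that the choice of divergence is asymptotically immaterial.
The proof needs no design matrix, Wald statistic or central limit theorem.
\end{abstract}

\section{Introduction}\label{intro}

Matched sets of ordinal responses give contingency tables in which all variables have the same categories.
A basic question about such a table is whether it is symmetric and, if not, which feature of the data is responsible.

Consider $T\ge2$ responses $X_1,\dots,X_T$ with values in $\{1,\dots,r\}$, and write $\pi_\bi$ for the probability of the cell $\bi=(i_1,\dots,i_T)$.
The \textit{complete symmetry} (S) model says that $\pi_\bi$ is unchanged when the entries of $\bi$ are permuted.
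Given scores $u_1\le\dots\le u_r$ with $u_1<u_r$, the \textit{marginal moment equality} (ME) model says that $\mathrm{E}(u_{X_1})=\dots=\mathrm{E}(u_{X_T})$.

\citet{cau} decomposed the S model for square tables into quasi-symmetry and marginal homogeneity, and \citet{bd} treated multi-way tables.
\citet{ka} introduced an ordinal quasi-symmetry model based on $f$-divergence, the OQS$[f]$ model, for square tables.
\citet[Theorems 2 and 3]{ot} extended it to $T$-way tables and showed that OQS$[f]$ and ME are separable hypotheses in the sense of \citet{ait}.
That is, S is equivalent to the two models together, and under S the likelihood ratio statistics satisfy
\begin{equation}\label{goal}
 G^2(\mS)=G^2(\OQS[f])+G^2(\ME)+o_p(1).
\end{equation}
The case $T=2$ is due to \citet{stt}.

The proof of \eqref{goal} in \citet{ot} is written out for $T=3$ and follows \citet{la}.
It builds a design matrix and its orthogonal complement, differentiates the resulting constraints, and applies the delta method to obtain a block diagonal covariance matrix.
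This partitions a Wald statistic.
The general equivalence of Wald and likelihood ratio statistics \citep[Sec.~6e.3]{rao} is then invoked for each of the three models.

This paper has two aims.
The first is to prove the separability theorem for all $T$ directly from the likelihood, without any of these steps.
The second is to explain why \eqref{goal} has no error term when $f(x)=(1-x)^2$, which \citet{ot} observed numerically.
The references below serve as attribution, and the proof relies on none of them.
Section \ref{oqs} defines the OQS$[f]$ model and gives two factorizations.
Section \ref{iff} proves the equivalence of the models, and Section \ref{gof} proves \eqref{goal}.
Section \ref{exa} examines the hypotheses through two examples.
Section \ref{fin} concludes.

\section{Ordinal quasi-symmetry and two factorizations}\label{oqs}

This section writes the models in product form.
An \textit{array} is a real vector $a=(a_\bi)$ indexed by the cells.
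Products, quotients, inequalities and functions of arrays are taken cell by cell, and numbers stand for constant arrays.
We put $\ip{a}{b}=\sum_\bi a_\bi b_\bi$ and $\|a\|^2=\ip{a}{a}$.
The \textit{orbit} of a cell is the set of its permutations.
Let $a^S$ be the array obtained by averaging $a$ over each orbit, and call $a$ \textit{symmetric} if $a=a^S$.
Summing orbit by orbit gives
\begin{equation}\label{sym}
 (sa)^S=s\,a^S\quad\text{and}\quad\ip{s}{a}=\ip{s}{a^S}\qquad\text{for symmetric }s.
\end{equation}

Let $L$ be the linear span of the arrays $\bi\mapsto u_{i_t}-u_{i_T}$ $(t=1,\dots,T-1)$.
The ME model says that $\pi$ is orthogonal to $L$.
Exchanging $i_t$ and $i_T$ reverses the sign of the $t$th array, so that
\begin{equation}\label{zero}
 z^S=0\qquad(z\in L).
\end{equation}

Let $f$ be differentiable and strictly convex on $(0,\infty)$, with $f(1)=0$.
Then $F=f'$ is continuous and strictly increasing.
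The OQS$[f]$ model is
\[
 \pi_\bi=\pi^S_\bi\,F^{-1}(\beta_1u_{i_1}+\dots+\beta_Tu_{i_T}+\psi_\bi),
\]
where $\psi$ is symmetric.
The choice $f(x)=x\log x$ gives the ordinary OQS model, and $f(x)=(1-x)^2$ gives the Pearsonian (POQS) model.
Since $u_{i_1}+\dots+u_{i_T}$ is symmetric, we may take $\sum_t\beta_t=0$.
Thus the model says that $\pi=\pi^Sw$ for a positive array $w$ such that
\begin{equation}\label{link}
 F(w)=z+\psi\qquad\text{for some $z\in L$ and symmetric $\psi$}.
\end{equation}
Define
\[
 W_f=\{w>0\mid w^S=1\text{ and \eqref{link} holds}\}.
\]
This set contains $1$, and its members satisfy $w\le T!$ because an orbit has at most $T!$ cells.
In the Pearsonian case $F(w)=2(w-1)$, and averaging \eqref{link} gives $\psi=0$.
The set is then
\[
 W_P=\{1+z\mid z\in L,\ 1+z>0\}.
\]

Let $\Delta$ be the set of positive probability vectors.
When the name of a model is used as a set, it means the members of $\Delta$ that satisfy the model.
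For sets of arrays, write $M\cdot W=\{mw\mid m\in M,\ w\in W\}$.

If $q\in\OQS[f]$, then $q^S\in\mS$ and $q/q^S\in W_f$.
Conversely, if $s\in\mS$ and $w\in W_f$, then $(sw)^S=s$ by \eqref{sym}, so $sw$ sums to one and lies in $\OQS[f]$.
Hence $\OQS[f]=\mS\cdot W_f$.

Next, if $m$ is orthogonal to $L$ and $w\in W_P$, then $m$ and $mw$ have the same total.
In particular, $\ME\cdot W_P\subset\Delta$.
For the reverse inclusion, take $q\in\Delta$ and maximize $\ip{q}{\log w}$ over $w\in W_P$.
A maximizer exists, since $W_P$ is bounded and the function tends to $-\infty$ when an entry of $w$ tends to $0$.
At the maximizer, the derivative in each direction $z\in L$ vanishes, that is, $\ip{q/w}{z}=0$.
Thus $m=q/w$ is positive and orthogonal to $L$, and it has the same total as $mw=q$.
So $m\in\ME$, and we have proved the following lemma.

\begin{lem}\label{lem1}
 $\OQS[f]=\mS\cdot W_f$ and $\Delta=\ME\cdot W_P$.
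\end{lem}

Both factorizations rest on known ideas.
The first is the parametrization by which \citet[Sec.~4]{kms} decouple the likelihood equations of quasi-symmetry models for square tables.
The second is a form of the Lagrange duality of empirical likelihood \citep{owen}.
\citet{myk} viewed the dual criterion as a likelihood in its own right, and \citet{gs} studied the duality for multinomial data with empty cells.
What we use here is that the dual family of the ME model is exactly the factor $W_P$ of the POQS model.

\section{Equivalent condition for the S model}\label{iff}

In this section $\pi$ is any probability vector, possibly with zero entries.
If $\pi$ is symmetric, it satisfies OQS$[f]$ with $w=1$, and it satisfies ME by \eqref{sym} and \eqref{zero}.

Conversely, suppose that $\pi=\pi^Sw$ with $w$ as in \eqref{link}, and that ME holds.
By \eqref{sym} and \eqref{zero}, $\pi-\pi^S$ is orthogonal to symmetric arrays and $\pi^S$ is orthogonal to $z$.
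Therefore
\[
 \sum_\bi\pi^S_\bi(w_\bi-1)\bigl(F(w_\bi)-F(1)\bigr)
 =\ip{\pi-\pi^S}{z+\psi-F(1)}=\ip{\pi}{z}=0.
\]
As $F$ is strictly increasing, each term on the left is positive unless $\pi^S_\bi(w_\bi-1)=0$.
Hence $\pi=\pi^S$, which proves the first half of the separability theorem.

\begin{thm}\label{thm1}
 A probability vector satisfies the S model exactly when it satisfies both the OQS$[f]$ model and the ME model.
\end{thm}

The use of the monotonicity of $F$ comes from \citet{ot}, who apply it to one transposition at a time.
Comparing each cell with its orbit average handles all permutations at once.

\section{Goodness-of-fit statistics}\label{gof}

Let $p$ be the array of observed proportions in a multinomial sample of size $n$.
For an array $a$ and a set $M$ of positive arrays, put
\[
 \ell(a)=\sum_\bi p_\bi\log a_\bi,\qquad \ell[M]=\sup_{a\in M}\ell(a).
\]
The likelihood ratio statistic of a model M is
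\[
 G^2(\mathrm{M})=2n\bigl(\ell[\Delta]-\ell[\mathrm{M}]\bigr),
\]
where the suprema allow for estimates on the boundary.
Since $\ell(mw)=\ell(m)+\ell(w)$, we have $\ell[M\cdot W]=\ell[M]+\ell[W]$.
Lemma \ref{lem1} therefore gives, for every observed table,
\begin{equation}\label{exact}
 G^2(\mS)-G^2(\OQS[f])=2n\,\ell[W_f],\qquad G^2(\ME)=2n\,\ell[W_P].
\end{equation}
This already proves \eqref{goal} for the POQS model, with no error term.
It remains to show that $\ell[W_f]$ hardly depends on $f$ when $p$ is nearly symmetric.

Call $f$ \textit{regular} if $f''(1)$ exists and is positive.
This condition is implicit in \citet{ot}, whose Jacobian of the OQS$[f]$ constraints is a multiple of $f''(1)$ under S and must have full rank.
Example 1 below shows that it cannot be dropped.

Let $f$ and $h$ be regular, with derivatives $F$ and $H$.
Replacing $F$ by $(F-F(1))/F'(1)$ does not change $W_f$, and likewise for $H$.
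So we may assume that, as $y\to0$,
\begin{equation}\label{norm}
 F(1+y)=y+o(y),\qquad H(1+y)=y+o(y),\qquad H^{-1}(y)=1+y+o(y).
\end{equation}
Fix a symmetric probability vector $\pi$, for the moment positive, and let $\varepsilon=\|p-\pi\|\to0$.
Because $1\in W_f$ and $\ell(1)=0$, only those $w\in W_f$ with $\ell(w)\ge0$ matter for $\ell[W_f]$.
For each such $w$ we find $v\in W_h$ with $\ell(w)\le\ell(v)+o(\varepsilon^2)$.
All the bounds are uniform in $p$ and $w$.

\medskip\noindent\textit{Step 1: $w$ is close to $1$.}
For $0<x\le T!$ and $\kappa=1/(4\cdot T!)$,
\[
 \log x\le2(\sqrt x-1)=x-1-(\sqrt x-1)^2\le x-1-\kappa(x-1)^2 .
\]
Also $\ip{p}{w-1}=\ip{p-\pi}{w-1}$ by \eqref{sym}.
Hence
\[
 0\le\ell(w)\le\varepsilon\|w-1\|-\kappa\bigl(\min_\bi p_\bi\bigr)\|w-1\|^2,
\]
and so $w=1+O(\varepsilon)$.

\medskip\noindent\textit{Step 2: $W_h$ has a point close to $w$.}
By Step 1 and \eqref{norm}, $\delta=\max_\bi|F(w_\bi)-H(w_\bi)|$ is $o(\varepsilon)$.
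On each orbit put
\[
 v_\bi=H^{-1}\bigl(F(w_\bi)+c\bigr),\qquad |c|\le\delta,
\]
which is defined for small $\varepsilon$.
The choice $c=-\delta$ gives $v\le w$ on the orbit, and $c=\delta$ gives $v\ge w$.
By the intermediate value theorem, some $c$ makes the average of $v$ over the orbit equal to that of $w$, namely $1$.
With these choices $H(v)-F(w)$ is symmetric, so $v\in W_h$.
Moreover $v=w+o(\varepsilon)$ by \eqref{norm}.

\medskip\noindent\textit{Step 3: little likelihood is lost.}
Using $\log x\le x-1$, and then $\ip{\pi}{w-v}=0$ from \eqref{sym}, we get
\[
 \ell(w)-\ell(v)\le\ip{p/v}{w-v}=\ip{p/v-\pi}{w-v}=O(\varepsilon)\,o(\varepsilon).
\]
Thus $\ell[W_f]\le\ell[W_h]+o(\varepsilon^2)$, and exchanging $f$ and $h$ gives the reverse inequality.

\medskip
The positivity of $\pi$, which the Wald argument uses, is inessential.
In general the support $B$ of $\pi$ is a union of orbits, and a sample from $\pi$ has $p=0$ outside $B$.
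Carry out the three steps on $B$.
As $\ell$ ignores the other cells, we need only extend $v$ to a member of $W_h$.
On $B$ we have $H(v)=z+\psi$ with $z\in L$ and $\psi$ symmetric, so $z=H(v)-H(v)^S=O(\varepsilon)$ there.
Using a fixed linear right inverse of the restriction map $L\to L|_B$, we may choose $z$ to be $O(\varepsilon)$ in every cell.
On each remaining orbit put $v_\bi=H^{-1}(z_\bi+c)$, where the intermediate value theorem gives $c$ with $|c|\le\|z\|$ for which the average is $1$.
This completes the proof of the following lemma.

\begin{lem}\label{lem2}
 Let $f$ and $h$ be regular and let $\pi$ be symmetric.
 As $p\to\pi$ through probability vectors that vanish wherever $\pi$ does,
 \[
  \ell[W_f]-\ell[W_h]=o(\|p-\pi\|^2).
 \]
\end{lem}

Now let the sample be drawn from a symmetric $\pi$, and take $h(x)=(1-x)^2$.
By \eqref{exact} and Lemma \ref{lem2},
\[
 G^2(\mS)-G^2(\OQS[f])-G^2(\ME)=2n\bigl(\ell[W_f]-\ell[W_P]\bigr)=n\cdot o(\varepsilon^2).
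\]
Since $\mathrm{E}(n\varepsilon^2)=\sum_\bi\pi_\bi(1-\pi_\bi)\le1$, Markov's inequality gives $n\varepsilon^2=O_p(1)$ and $\varepsilon=o_p(1)$.
The right side is therefore $o_p(1)$, which proves the second half of the separability theorem.

\begin{thm}\label{thm2}
 Let $T\ge2$ and let $f$ be regular.
 If the S model holds, then as $n\to\infty$,
 \[
  G^2(\mS)=G^2(\OQS[f])+G^2(\ME)+o_p(1).
 \]
 Moreover, $G^2(\mS)=G^2(\POQS)+G^2(\ME)$ for every observed table, whatever the true distribution.
\end{thm}

The exact identity accounts for the values $69.00=24.19+44.81$ and $49.47=23.40+26.07$ in the two data analyses of \citet{ot}.
It also explains why their simulations for the POQS model gave mean squared errors of about $10^{-18}$ at every sample size and degree of asymmetry.

\section{Examples}\label{exa}

This section, which is not needed for the proofs, shows that neither hypothesis of the asymptotic statement can be removed.
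Both examples have $T=2$, $r=3$ and $u_i=i$.

\subsection{Example 1}
The function $f(x)=(x-1)^4$ is strictly convex, but $f''(1)=0$.
Here $W_f$ consists of the positive arrays $1+ba$ with $b\in\mathbb{R}$ and $a_{ij}=\sqrt[3]{i-j}$, while $W_P$ has the same form with $a_{ij}=i-j$.
Let $\pi$ be uniform.
For either array $a$, Step 1 and a Taylor expansion give
\[
 2n\sup_b\ell(1+ba)=\frac{n\ip{p}{a}^2}{\ip{\pi}{a^2}}+o_p(1).
\]
By \eqref{exact} and the central limit theorem, $G^2(\mS)-G^2(\OQS[f])-G^2(\ME)$ converges in distribution to $Z_1^2-Z_2^2$, where $(Z_1,Z_2)$ is bivariate normal with standard margins.
The correlation is not $\pm1$, because the two arrays are not proportional.
Hence \eqref{goal} fails.

\subsection{Example 2}
Let $f(x)=x\log x$ and $\pi_{ij}=\{1+(j-i)/4\}/9$.
This distribution satisfies POQS, so $G^2(\POQS)/n\to0$ in probability.
It violates the relation $\pi_{13}\pi_{21}^2=\pi_{31}\pi_{12}^2$, which holds on the closure of the OQS model, so $G^2(\OQS)/n$ stays bounded away from zero with probability tending to one.
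By the exact identity,
\[
 G^2(\mS)-G^2(\OQS)-G^2(\ME)=G^2(\POQS)-G^2(\OQS)\to-\infty
\]
in probability.
Thus the remark after Theorem 3 of \citet{ot}, that S need not be assumed for this $f$, does not hold for all fixed asymmetric distributions.

\section{Concluding remarks}\label{fin}

We have derived the separability of the OQS$[f]$ and ME models from an exact identity for the Pearsonian model and an elementary comparison between divergences.
Probability enters only at the last step, through the variance of a sample proportion.

The proofs use no property of the linear space $L$ other than \eqref{zero}.
They therefore apply unchanged to other decompositions of the S model.
Taking $L$ to be spanned by differences of marginal indicators gives the decomposition into quasi-symmetry and marginal homogeneity, whose statistics were partitioned in the log-linear case by \citet{tt}.
Taking differences of linear, square and cross-product terms gives the decomposition with equal means, variances and correlations in \citet{otb}.

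\end{document}
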